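\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Convergence Proof for Personalized\\ Subgraph Federated Learning with Hypernetworks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In personalized federated learning, a server can generate each client's backbone with a hypernetwork while the client trains its own head. FedSheafHN, due to Liang et al., is a method of this kind, and its convergence theorem rests on four lemmas. We give a one-page proof in which a single estimate on partial sums controls the server step, the backbone drift and the head drift. The proof uses no dissimilarity assumption, allows the backbone and head to interact, and gives a bound with no constant error term. The published inequality follows with its original step size and constants, under three explicit side conditions. Versions of these conditions are used tacitly in the original proof, and counterexamples show that the inequality is false if any one of them is omitted.
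\end{abstract}

\section{Introduction}

In subgraph federated learning (FL), $N$ clients each hold part of a graph and train their models through a central server. In FedSheafHN \cite{liang}, the server passes client embeddings through sheaf diffusion and a hypernetwork to produce one backbone per client. Each client takes $T_c$ gradient steps on this backbone and on a private head, and the server back-propagates the change in the backbone. The main theorem of Liang et al.\ \cite[Theorem~1]{liang} asserts that, after $T$ rounds,
\begin{align}\label{eq:source}
\frac1T\sum_{t=1}^{T}\E\|\nabla\calL(\omega_t)\|^2
\le{}& \frac{\calL(\omega_0)-\calL^*}{\sqrt{NT}}
+\frac{LL_1(16\sigma_1^2+8T_cL_G^2)}{T_c\sqrt{NT}}\notag\\
&+\frac{16NL_7^2b_3^2b_2^2}{T}+\frac{L+2}{T_c}\,b_1^2 .
\end{align}
The constants are defined in Section~\ref{sec:theory}. Their proof has separate lemmas for smoothness, local drift, an inner product and a second moment. Two questions arise.

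\begin{enumerate}[label=\textbf{Q\arabic*}]
\item \textbf{Can one estimate do the work of these separate calculations?}
\item \textbf{For which values of the parameters is \eqref{eq:source} true?}
\end{enumerate}

For Q1, we regard the server parameters and all the heads as one vector. A round moves this vector by a sum of $T_c$ terms, and the head displacements are coordinates of the partial sums. One bound therefore covers the whole step and the head drift, and its gradient part cancels in the descent inequality. The same partial-sum estimate bounds the backbone drift.

For Q2, \textbf{inequality \eqref{eq:source} is printed without side conditions, and in that form it is false}. Two lower bounds on $T$ and a normalization of the noise are missing. They exclude no learning problem, since they hold once $T$ and the upper bound $L_1$ are large enough.

This paper makes three contributions.
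\begin{itemize}
\item We give a short, self-contained proof of a bound that has no $L_G$ term and tends to zero as $T\to\infty$ (Theorem~\ref{thm:main}).
\item We deduce \eqref{eq:source}, with its printed constants and range of summation, under the three side conditions (Corollary~\ref{cor:source}).
\item We show that none of the conditions can be omitted, or relaxed by more than a constant factor (Proposition~\ref{prop:needed}).
\end{itemize}
The whole convergence proof is in Appendix~\ref{app:conv}. We do not treat the separate generalization theorem of \cite{liang}.

\emph{Notations}: We write $[N]=\{1,\dots,N\}$. Sums over $j<l$ start at $j=0$. Matrices carry the operator norm. Vectors carry the Euclidean norm, except as specified in \eqref{eq:norm}.

\section{Related work}

\subsection{Federated Learning}

\paragraph{Local SGD}
Our tools come from the literature on stochastic gradient descent (SGD). Telescoping a descent inequality is the standard route to nonconvex rates \cite{ghadimi}. For identical clients, Zhou and Cong \cite{zhou} apply the polarization identity at each local step and let the resulting negative terms absorb the drift; see also \cite[Lemma~C.1]{fradin}. We use their device for the heads. The splitting of a gradient sum into conditional means and a martingale appears in Karimireddy et al.\ \cite{scaffold}.

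The shortest related proof we know is that of Yu, Yang and Zhu \cite{yu}, which covers bounded gradients with no hypernetwork and no heads. Following Stich \cite{stich}, it tracks the objective along a virtual average of the local models, and it needs a lemma bounding their distance from that average. Our argument does not track the objective inside a round, and it bounds the drift and the step by the same estimate. A threshold of order $N^3$ for linear speedup already occurs in \cite{yu}. Our counterexample at that threshold uses the noise-induced bias of local steps studied by Glasgow, Yuan and Ma \cite{glasgow}.

\paragraph{Personalized FL}
Pillutla et al.\ \cite{pillutla} and Chen et al.\ \cite{chen} analyze shared and personal parameters without a hypernetwork. They allow partial participation and unbounded gradients, which are outside the setting of \eqref{eq:source}. We measure stationarity as in \cite[Theorem~3.11]{chen}. The analysis there estimates the two blocks separately through a chain of lemmas and solves a coupled recursion for their drift. Our proof needs no such recursion.

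\subsection{Hypernetworks}

Shamsian et al.\ \cite{shamsian} introduced the server update that FedSheafHN uses. Scott, Zakerinia and Lampert \cite{scott} proved a convergence bound for a hypernetwork method without private heads, and the assumptions of \cite{liang} follow theirs. These two analyses are the closest earlier work, and both bounds contain a client dissimilarity term. We know of no proof of \eqref{eq:source} other than the argument in \cite{liang}.

\section{Methodology}

\subsection{The FedSheafHN Framework}

We use the model analyzed in \cite[Appendix~B]{liang}. The vector $\eta$ collects the sheaf and hypernetwork parameters. The backbone of client $i$ is $M_i(\eta)$, where $M_i$ is a fixed differentiable map with Jacobian $J_i$. Thus, as in that appendix, the periodic refresh of the client embeddings is not modeled. Client $i$ has a differentiable loss $\calL_i(w,h)$, where $w$ is a backbone and $h$ is a head. The objective is
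\[
\calL(\omega)=\frac1N\sum_{i=1}^N\calL_i(M_i(\eta),h_i)\ge\calL^*,
\qquad \omega=(\eta,h_1,\dots,h_N).
\]
On the space of all $\omega$ we use the inner product with norm
\begin{equation}\label{eq:norm}
\|\omega\|^2=\|\eta\|^2+\frac1N\sum_{i=1}^N\|h_i\|^2 .
\end{equation}
The corresponding gradient is $\nabla\calL=(\nabla_\eta\calL,\nabla_h\calL_1,\dots,\nabla_h\calL_N)$. Its squared norm gives each $\|\nabla_h\calL_i\|^2$ weight $1/N$, while that of the Euclidean gradient gives it weight $1/N^2$. Our bounds therefore hold for the Euclidean gradient as well.

\subsection{Learning Procedure}

Fix $\omega_0$. Round $t$ starts at $\omega_t=(\eta_t,h_1^t,\dots,h_N^t)$. Client $i$ sets $(w_{i,0},h_{i,0})=(M_i(\eta_t),h_i^t)$ and computes, for $l<T_c$,
\[
(w_{i,l+1},h_{i,l+1})=(w_{i,l},h_{i,l})-\beta g_{i,l},
\qquad g_{i,l}=\nabla\calL_i(w_{i,l},h_{i,l})+\varepsilon_{i,l},
\]
where $\varepsilon_{i,l}$ is the sampling error. Superscripts $b$ and $h$ denote the backbone and head parts of a vector. The round ends with
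\begin{equation}\label{eq:update}
\eta_{t+1}=\eta_t-\frac{\beta}{N}\sum_{i=1}^N\sum_{l<T_c}J_i(\eta_t)^\top g_{i,l}^b,
\qquad h_i^{t+1}=h_{i,T_c}.
\end{equation}
The step size is $\beta=2\sqrt N/(T_c\sqrt T)$, as in the original proof.

\subsection{Theoretical Basis}\label{sec:theory}

\paragraph{Assumptions}
We assume the following for all clients, with $L,L_1>0$.
\begin{enumerate}[label=(A\arabic*)]
\item \emph{Boundedness.} $\|\nabla_w\calL_i\|\le b_2$, $\|J_i\|\le b_3$, and $M_i$ is $L_1$-Lipschitz.
\item \emph{Smoothness.} $\nabla\calL$ is $L$-Lipschitz, and for all $z=(w,h)$ and $z'=(w',h')$,
\begin{multline}\label{eq:smooth}
b_3^2\|\nabla_w\calL_i(z)-\nabla_w\calL_i(z')\|^2+\|\nabla_h\calL_i(z)-\nabla_h\calL_i(z')\|^2\\
\le b_3^2L_7^2\|w-w'\|^2+L^2\|h-h'\|^2 .
\end{multline}
\item \emph{Noise.} Conditionally on all earlier steps, the errors $\varepsilon_{i,l}$, $i\in[N]$, are independent and centered, with $\E\|\varepsilon^b_{i,l}\|^2\le\sigma_1^2$ and $\E\|\varepsilon^h_{i,l}\|^2\le\sigma_2^2\le b_1^2$.
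\end{enumerate}
These hold in the setting of \cite{liang} with the same constants (Appendix~\ref{app:ass}). There, $b_1$ bounds the head gradients and $L_G$ bounds the dissimilarity of the clients. Here, $L_G$ can be any nonnegative number.

Let $\rho^2$ be the least uniform bound on the conditional second moment of $J_i(\eta_t)^\top\varepsilon^b_{i,l}$, which is the noise as seen by the server. We always have $\rho\le\min\{b_3,L_1\}\,\sigma_1$.

\paragraph{Convergence Guarantees}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and $T\ge36NL^2$. Then
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T}\E\|\nabla\calL(\omega_t)\|^2
\le\frac{\calL(\omega_0)-\calL^*}{\sqrt{NT}}
+\frac{6L(\rho^2+N\sigma_2^2)}{T_c\sqrt{NT}}
+\frac{8NL_7^2b_3^2}{T}\Big(b_2^2+\frac{\sigma_1^2}{T_c}\Big).
\end{equation}
\end{theorem}

\begin{corollary}[The bound of Liang et al.]\label{cor:source}
Under (A1)--(A3), inequality \eqref{eq:source} holds provided that
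\begin{enumerate}[label=\textup{(C\arabic*)}]
\item $T\ge36NL^2$;
\item $N^{3/2}L_7^2b_3^2\le LL_1\sqrt T$, or $\sigma_1=0$;
\item $\rho^2\le L_1\sigma_1^2$.
\end{enumerate}
\end{corollary}

With exact gradients, only (C1) remains. In general, (C3) holds whenever $L_1\le1$ or $L_1\ge b_3^2$, and (C1) and (C2) hold for all large $T$.

\section{The Side Conditions}

\subsection{Effect of Each Condition}

\begin{proposition}\label{prop:needed}
For each of (C1)--(C3), there are examples that satisfy the other two conditions and all the assumptions of \cite[Appendix~B.1]{liang}, but violate \eqref{eq:source}. Specifically, \eqref{eq:source} can fail
\begin{enumerate}[label=\textup{(\alph*)}]
\item whenever $T<NL^2/16$, for every choice of $\beta$;
\item with $L=L_1=L_7=b_3=1$, whenever $N/T$ and $T/N^3$ are both sufficiently small;
\item for all large $T$, with $\rho^2=\lambda L_1\sigma_1^2$ for any fixed $\lambda>16$.
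\end{enumerate}
\end{proposition}

The examples are in Appendix~\ref{app:ex}. They play no part in the convergence proof.

\subsection{Further Discussions}

Each condition has an unstated counterpart in \cite[Appendix~B.2]{liang}.

\paragraph{Step Size}
The final calculation there replaces $-\frac34\beta T_c+2LL_1\beta^2T_c^2$ by $-\frac12\beta T_c$. This requires $T\ge256NL^2L_1^2$, which implies (C1) when $L_1\ge3/8$. For small $L_1$ that requirement is insufficient, because example (a) allows $L_1$ to be arbitrarily small.

\paragraph{Drift Caused by Noise}
The same calculation absorbs $L_7^2b_3^2\beta^3T_c^3\sigma_1^2$ into $2\beta^2T_cLL_1\sigma_1^2/N$. For $\sigma_1>0$ this requires $T_cN^{3/2}L_7^2b_3^2\le LL_1\sqrt T$, which implies (C2).

\paragraph{Noise Normalization}
Lemma~4 there uses $\sigma_1^2$ as a variance bound after multiplication by the Jacobian, that is, it takes $\rho\le\sigma_1$. Multiplying this by $\rho\le L_1\sigma_1$ gives (C3).

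\section{Conclusion}

The convergence of FedSheafHN, in the model analyzed by its authors, follows from one partial-sum estimate and one descent inequality per round. The dissimilarity term and the constant term of the published bound are unnecessary. The three side conditions are needed up to constant factors, which we have not optimized.

\appendix

\section{Appendix - Convergence Proofs}\label{app:conv}

\subsection{Assumptions}\label{app:ass}

We check that (A1)--(A3) cover the setting of \cite{liang}. There the backbone gradient is $\nabla f_{i,1}(w)$, which is $L_7$-Lipschitz and bounded by $b_2$. The head gradient is $\nabla f_{i,2}(h)$, which is $L_4$-Lipschitz and bounded by $b_1$. (The subscripts in their list of assumptions are inconsistent, so we give $b_1$ and $b_2$ the roles they have in Lemmas~1--3 there.) The map $M_i$ is $L_1$-Lipschitz, and $J_i$ is $L_5$-Lipschitz and bounded by $b_3$. Finally, $L=\max\{b_2L_5+b_3L_1L_7,\,L_4\}$.

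Assumption (A1) is part of this list. Changing one factor at a time shows that $J_i^\top\nabla f_{i,1}(M_i)$ is $(b_2L_5+b_3L_1L_7)$-Lipschitz in $\eta$. Both parts of (A2) then follow by squaring and adding the Lipschitz bounds for the two blocks. The centering and independence in (A3) are the usual sampling conventions, used in Lemmas~3 and~4 there. We may take $\sigma_2=0$ for exact head gradients, and $\sigma_2=b_1$ for sampled head gradients of norm at most $b_1$.

Our assumptions also allow the two blocks to interact. If $\nabla\calL_i$ is jointly $\Lambda$-Lipschitz, then \eqref{eq:smooth} holds as soon as $b_3L_7$ and $L$ are at least $\max\{1,b_3\}\Lambda$.

\subsection{Convergence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $s=\beta T_c=2\sqrt{N/T}$, so that $sL\le1/3$. The gradients grow at most linearly, so all iterates have finite second moments.

Fix a round $t$ and condition on the earlier rounds. For a family $p=(p_i^b,p_i^h)_{i\in[N]}$, define
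\[
Ap=\Big(\frac1N\sum_iJ_i(\eta_t)^\top p_i^b,\ p_1^h,\dots,p_N^h\Big),
\quad\text{so that}\quad
\|Ap\|^2\le\frac1N\sum_i\big(b_3^2\|p_i^b\|^2+\|p_i^h\|^2\big).
\]
Let $v_l=A(\nabla\calL_i(w_{i,l},h_{i,l}))_i$ and $\xi_l=A(\varepsilon_{i,l})_i$. The chain rule and \eqref{eq:update} give
\[
v_0=\nabla\calL(\omega_t),\qquad \omega_{t+1}-\omega_t=-\beta\sum_{l<T_c}(v_l+\xi_l).
\]
By (A3), the $\xi_l$ are martingale differences with $\E\|\xi_l\|^2\le\nu^2:=\rho^2/N+\sigma_2^2$. Write $V=T_c^{-1}\sum_{l<T_c}\E\|v_l\|^2$.

\emph{The partial-sum estimate.} Let $y_j$ be random vectors, and let $e_j$ be martingale differences with $\E\|e_j\|^2\le\tau^2$. Use $\|y+e\|^2\le2\|y\|^2+2\|e\|^2$, then Cauchy--Schwarz for the $y_j$ and orthogonality for the $e_j$. For every $l\le T_c$ this gives
\begin{equation}\label{eq:sum}
\E\Big\|\beta\sum_{j<l}(y_j+e_j)\Big\|^2
\le2s^2\Big(\frac1{T_c}\sum_{j<T_c}\E\|y_j\|^2+\frac{\tau^2}{T_c}\Big).
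\end{equation}
Apply \eqref{eq:sum} to $v_j+\xi_j$. The full sum is $\omega_t-\omega_{t+1}$, and the $l$-th partial sum has head coordinates $h_{i,0}-h_{i,l}$. Hence
\[
D:=2s^2(V+\nu^2/T_c)\quad\text{bounds both}\quad
\E\|\omega_{t+1}-\omega_t\|^2\quad\text{and}\quad
\frac1N\sum_i\E\|h_{i,l}-h_{i,0}\|^2 .
\]
Applied to the backbone steps of client $i$, \eqref{eq:sum} gives $\E\|w_{i,l}-w_{i,0}\|^2\le2s^2(b_2^2+\sigma_1^2/T_c)$. The bound on $A$ and \eqref{eq:smooth} now yield
\[
\E\|v_l-v_0\|^2\le B+L^2D,
\qquad\text{where}\quad B:=2s^2b_3^2L_7^2(b_2^2+\sigma_1^2/T_c).
\]

\emph{Descent.} Use the $L$-smoothness of $\calL$, the fact that $\E\xi_l=0$, and the identity $-2\langle v_0,v_l\rangle=\|v_l-v_0\|^2-\|v_0\|^2-\|v_l\|^2$:
\begin{align*}
\frac2s\big(\E\calL(\omega_{t+1})-\calL(\omega_t)\big)
&\le-\frac2{T_c}\sum_{l<T_c}\E\langle v_0,v_l\rangle+\frac LsD\\
&\le-\|v_0\|^2-V+B+\Big(L^2+\frac Ls\Big)D .
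\end{align*}
The last term equals $2sL(1+sL)(V+\nu^2/T_c)$, and $2sL(1+sL)\le3sL\le1$. So the terms in $V$ have a nonpositive sum, and
\begin{equation}\label{eq:round}
\|\nabla\calL(\omega_t)\|^2\le\frac2s\big(\calL(\omega_t)-\E\calL(\omega_{t+1})\big)+\frac{3sL\nu^2}{T_c}+B .
\end{equation}
At the last iterate, smoothness gives
\[
\calL^*\le\calL\big(\omega_T-s\nabla\calL(\omega_T)\big)\le\calL(\omega_T)-\frac s2\|\nabla\calL(\omega_T)\|^2 .
\]
Take full expectations, sum \eqref{eq:round} over $t<T$, and add the resulting bound for $t=T$:
\[
\sum_{t=0}^T\E\|\nabla\calL(\omega_t)\|^2
\le\frac2s\big(\calL(\omega_0)-\calL^*\big)+T\Big(\frac{3sL\nu^2}{T_c}+B\Big).
\]
Dividing by $T$ and substituting $s=2\sqrt{N/T}$ gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
Drop the term $t=0$ in \eqref{eq:main}. By (C1), (C2) and (C3) respectively,
\[
\frac{6LN\sigma_2^2}{T_c\sqrt{NT}}\le\frac{b_1^2}{T_c},\qquad
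\frac{8NL_7^2b_3^2\sigma_1^2}{T\,T_c}\le\frac{8LL_1\sigma_1^2}{T_c\sqrt{NT}},\qquad
\frac{6L\rho^2}{T_c\sqrt{NT}}\le\frac{6LL_1\sigma_1^2}{T_c\sqrt{NT}} .
\]
Since $8+6\le16$, the right side of \eqref{eq:main} is at most that of \eqref{eq:source}.
\end{proof}

\section{Appendix - Counterexamples}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:needed}]
In each example the clients are identical and their losses do not depend on the heads, so $L_G=b_1=L_4=\sigma_2=0$. Also $\calL^*=0$ and $L=b_2L_5+b_3L_1L_7$. Let $\psi(x)=x^2/2$ for $|x|\le1$, and $\psi(x)=|x|-1/2$ otherwise. Then $\psi'$ is $1$-Lipschitz and bounded by $1$.

(a) Fix $a,L>0$. For $\eta=(x,y)$, take
\[
M_i(\eta)=a\big(\psi(x)+\psi(y)\big),\qquad \calL_i(w)=Lw/a,\qquad \eta_0=(1,2),
\]
with exact gradients. Then $b_2=L/a$, $L_5=a$, $b_3=L_1=\sqrt2\,a$ and $L_7=\sigma_1=\rho=0$, so (C2) and (C3) hold. The right side of \eqref{eq:source} is $2L/\sqrt{NT}$.

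Since $\nabla\calL(\eta_0)=(L,L)$, every step size gives $\eta_1=(x,x+1)$ for some $x$. We have $\psi'(x)^2+\psi'(x+1)^2\ge1/2$: either one term equals $1$, or the sum is $x^2+(x+1)^2$. The left side of \eqref{eq:source} is therefore at least $L^2/(2T)$. This exceeds the right side when $T<NL^2/16$.

(b) Take $T_c=2$, $M_i(\eta)=\eta\in\mathbb R$, $\calL_i(w)=1-\cos w$ and $\eta_0=0$. Then $L=L_1=L_7=b_2=b_3=1$, $L_5=0$ and $\beta=\sqrt{N/T}$. Let the variables $\beta\varepsilon_{i,l}$ be independent, equal to $-\pi/2$ with probability $3/4$ and to $3\pi/2$ with probability $1/4$. They have mean zero and variance $3\pi^2/4<8$, so we may take $\sigma_1^2=8/\beta^2$. Condition (C3) holds, and so does (C1) for small $N/T$. The right side of \eqref{eq:source} is $64/(N\beta)+16\beta^2$.

The two noise values agree modulo $2\pi$. In a round starting at $\eta$, the true gradient at the second local step is therefore always $\cos(\eta-\beta\sin\eta)$. The round ends at
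\[
\eta^+=\eta-\beta m-Z,\qquad m=\sin\eta+\cos(\eta-\beta\sin\eta),
\]
where, given $\eta$, we have $\E Z=0$ and $\E Z^2\le16/N$. Moreover $|m|\le2$ and
\[
m\cos\eta\ge-\tfrac12+\cos^2\eta-\beta=\tfrac12-\sin^2\eta-\beta .
\]
Taylor's inequality for the sine gives
\[
\E[\sin\eta^+\mid\eta]\le\sin\eta-\beta\big(\tfrac12-\sin^2\eta\big)+3\beta^2+8/N .
\]
Continue the process for one extra round and sum over $t=1,\dots,T$. Since $|\sin|\le1$,
\[
\frac1T\sum_{t=1}^T\E\sin^2\eta_t\ge\frac12-3\beta-\frac8{N\beta}-\frac2{\beta T}.
\]
As $N/T\to0$ and $T/N^3\to0$, we have $\beta\to0$, $N\beta\to\infty$ and $\beta T\to\infty$. The left side of \eqref{eq:source} is then at least $1/2-o(1)$, while the right side tends to zero.

(c) Take $N=T_c=1$, $M_1(\eta)=\lambda\eta$, $\calL_1=\psi$ and $\eta_0=0$, with independent errors $\varepsilon_t$ uniform on $\{-1,1\}$. Then $b_2=L_7=\sigma_1=1$, $b_3=L_1=\rho=\lambda$, $L_5=0$ and $L=\lambda^2$. For large $T$, conditions (C1) and (C2) hold and $u:=2\lambda^2/\sqrt T\le1$.

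By induction, $w_t=\lambda\eta_t$ stays in $[-1,1]$ and satisfies $w_{t+1}=(1-u)w_t-u\varepsilon_t$. Hence
\[
\E w_t^2=\frac{u}{2-u}\big(1-(1-u)^{2t}\big).
\]
We have $\nabla\calL(\eta_t)=\lambda w_t$, and $u\to0$ and $uT\to\infty$ as $T\to\infty$. The left side of \eqref{eq:source} is thus $(\lambda^4+o(1))/\sqrt T$. The right side is $16\lambda^3/\sqrt T+16\lambda^2/T$, which is smaller for $\lambda>16$ and large $T$.
\end{proof}

\end{document}
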